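# ANCHORED ELO: NEAR-OPTIMAL PAIRWISE EVALUATION WITH TWO-PARTICIPANT UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elo touches only the records of the two participants being compared, whereas a Bradley–Terry refit uses everyone's data at once. Convergent Elo shows that local updates can reach the same limit as the refit. We show that they can also be nearly as accurate at finite horizons, without assumptions on matchmaking or outcomes. We introduce Anchored Elo (AElo), in which each participant keeps a few ratings, each measured relative to a named participant. On every sequence of $T$ comparisons among $N$ participants, its expected log-loss exceeds that of the best Bradley–Terry fit by $O(BN\log^3N\log^2T)$, where $B$ bounds the fitted rating gaps of pairs that meet. Each participant stores $O(B\log^3(BNT))$ numbers, and there is no shared state. A deterministic variant with larger records attains $O(BN\log^2N\log T)$ against fully adaptive matchmaking and outcomes. Even a centralised forecaster must incur $\Omega(N\log(T/N))$. In contrast, every common gain schedule for Elo, fixed or diminishing, incurs $\Omega(\sqrt{NT})$ on some realisable instance. The proof rests on a local learner whose regret is paid for by the errors of a weaker forecaster, so that stacking such learners contracts regret geometrically.

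## 1 INTRODUCTION

### 1.1 MOTIVATION AND PAPER OUTLINE

A benchmark built on pairwise comparisons can update two records after each comparison, or it can refit a model to the whole history. Anonymous (2026) narrowed the gap between these options. Their Convergent Elo (CElo) decays each participant's gain with that participant's own comparison count. Under fixed i.i.d. matchmaking, it converges almost surely to the population Bradley–Terry (BT) fit without synchronisation. They leave finite-time theory, adaptive matchmaking and nonstationarity open.

Behind these three problems lies one question: *how much accuracy is lost by insisting on two-participant updates?*

A small example shows the difficulty. Two leagues play many internal matches and occasionally meet. Internal matches call for small gains, because the ratings within a league are already accurate. Matches between leagues call for large gains, because little is known about the gap between them. A comparison count cannot distinguish the two cases. Nor can a local system correct a whole league at once, since it may write only two records.

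We prove that, for bounded rating gaps, locality nevertheless costs at most polylogarithmic factors in worst-case regret. The construction uses the translation invariance that complicates the analysis of CElo. Two participants do not need a population-wide rating scale to forecast their match. They need only some origin in common. AElo maintains many origins, called *anchors*, and lets participants pass them on when they meet.

Section 2 defines AElo, Section 3 states its guarantees, and Section 4 gives lower bounds. Complete proofs are in the appendices.

### 1.2 BRADLEY–TERRY, ELO AND REGRET

Let $F(z)=1/(1+e^{-z})$. The BT model (Bradley & Terry, 1952) assigns probability $F(\theta_i-\theta_j)$ to a win for $i$ over $j$. At comparison $t$, a pair $(i_t,j_t)$ is announced, a system forecasts a logit $\hat z_t$, and the score $Y_t\in[0,1]$ of $i_t$ is revealed. Write $m_t=\hat e_{i_t}-\hat e_{j_t}$ for the difference of the corresponding basis vectors. The log-loss and the regret are

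$$\ell_t(z)=\log(1+e^z)-Y_tz,\qquad \mathrm{Reg}(\theta)=\sum_t\big[\ell_t(\hat z_t)-\ell_t(m_t^\top\theta)\big].$$

Regret is the excess prequential loss over a rating vector that may be fitted in hindsight. Elo (Elo, 1978) forecasts the current rating difference and moves the two ratings in opposite directions by a gain times $Y_t-F(\hat z_t)$.

### 1.3 RELATED WORK

**Local rating systems.** CElo has an asymptotic guarantee under fixed matchmaking. Olesker-Taylor & Zanetti (2024) give finite-time bounds for projected, time-averaged Elo under realisability and i.i.d. matchmaking; these depend on a spectral gap. The closest result for arbitrary sequences is that of Tang et al. (2025), who view Elo as online gradient descent and obtain regret $O(\sqrt{NT})$ for bounded ratings. We know of no earlier local system with regret $N\,\mathrm{polylog}(NT)$, whatever its memory.

**Logarithmic regret.** Regret of order $N\log T$, up to the dependence on the parameter range, is attained by Online Newton Step (Hazan et al., 2007), exponential weights (Foster et al., 2018; Di Gennaro et al., 2026) and AIOLI (Jézéquel et al., 2020). These methods maintain a global matrix or posterior. Qiu et al. (2026) decentralise Online Newton Step through gossip, with regret depending on the network's spectral gap. Cesa-Bianchi et al. (2020) allow adversarially activated agents and obtain square-root regret. In our setting the only communication is the comparison itself, and the communication pattern is arbitrary.

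**Borrowed techniques.** Our layers follow online gradient boosting (Beygelzimer et al., 2015), and exploit the curvature gained by mixing predictors, as in the star algorithm (Audibert, 2007). The loss estimates use self-concordance (Bach, 2010), a shrinkage step modelled on AIOLI, and a clipping device in the style of Cutkosky & Orabona (2018). Anchors move by weighted gossip (Kempe et al., 2003), with restarts and truncation as in local graph clustering (Andersen et al., 2006; Spielman & Teng, 2013). Their random scales are a form of priority sampling (Duffield et al., 2007). The entropy potential is familiar from the cut-matching game (Khandekar et al., 2007). Finally, our gains are reciprocals of weights, which makes exact the asymptotic weighted cancellation that Anonymous (2026) use to control CElo's offset. The new ingredient is Theorem 2.

### 1.4 CONTRIBUTIONS

**Near-optimal local evaluation.** AElo has regret $BN\,\mathrm{polylog}(NT)$ on every stream. The bound does not depend on connectivity, mixing, participation rates or realisability.

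**A local learner that profits from hints.** Theorem 2 replaces the initial-distance term of gradient descent by the squared error of a hint sequence on the pairs actually played. It is not specific to the logistic loss.

**A separation from gain tuning.** Every common gain schedule has square-root regret, even under the BT model. Under that model, AElo also yields ordinary scalar ratings with near-optimal cumulative error.

## 2 MODEL AND ALGORITHM

There are $N\ge2$ participants and at most $T$ comparisons, where $T\ge 2$. A *stream* is any sequence of pairs of distinct participants and scores in $[0,1]$. Fix $B\ge1$. A vector $\theta$ is *admissible* if $|m_t^\top\theta|\le B$ for every comparison in the stream.

**Locality.** Each participant has a private record, initialised from their identity, the parameters $(N,B,T)$ and private coins. A system is *local* if each forecast uses only the two participants' records and fresh coins, and each update uses only these and the score. No other record changes, and there is no global counter.

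**Parameters.** Set

$$L=1+\log N,\quad J=\lceil\log_2T\rceil,\quad \eta=\frac1{8B},\quad \varepsilon=\frac1{64L},\quad D=\Big\lceil\frac{\log T}{\eta}\Big\rceil,$$

and $\kappa_k=2^{k-J}$ for $0\le k\le J$. AElo has $D$ *layers*, each containing *pools* $0,\dots,J-1$. In every pool, each participant $v$ has a fixed *scale* $w_v$. There are two variants.

| | Sparse | Dense |
|---|---|---|
| Scale $w_v$ | $\min\{\lfloor10/U_v\rfloor,4N\}$, with $U_v$ uniform on $(0,1)$ | $1$ |
| Weights | rounded down to multiples of $\tau=\varepsilon/4$ | not rounded |
| Constant $A$ | $1280JL^2$ | $128L$ |

All random draws are independent.

**Ledgers.** In each pool, participant $i$ keeps a *ledger* of entries $(v,W_i(v),x_i(v))$. The anchor $v$ is a participant, $W_i(v)$ is a weight, and the value $x_i(v)$ estimates $\theta_i-\theta_v$. Entries of weight zero are not stored. Initially the only entry is $(i,w_i,0)$. The sparse variant rounds weights at initialisation and after each exchange, leaving values unchanged.

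A pair $(i,j)$ can perform three operations in pool $k$.

*Read.* Put $h(v)=\min\{W_i(v),W_j(v)\}$ and $H=\sum_vh(v)$. The pool *covers* the pair if $H\ge1/2$. Its reading is then

$$X=\sum_v\frac{h(v)}H\big(x_i(v)-x_j(v)\big).\tag{1}$$

*Rate.* Given a signal $\gamma$, update every anchor with $h(v)>0$ by

$$x_i(v)\leftarrow x_i(v)-\frac{\kappa_k}{2\eta}\frac{h(v)}{HW_i(v)}\gamma,\qquad x_j(v)\leftarrow x_j(v)+\frac{\kappa_k}{2\eta}\frac{h(v)}{HW_j(v)}\gamma.\tag{2}$$

This is an Elo step with participant-specific gains.

*Exchange.* Given a fraction $\varphi\in[0,1/2]$ and a *hint* $a$ for $\theta_i-\theta_j$, replace the ledger of $i$ by

$$\begin{aligned}W_i'(v)&=(1-\varphi)W_i(v)+\varphi(1-\varepsilon)W_j(v)+\varphi\varepsilon w_i\mathbf 1\{v=i\},\\ W_i'(v)\,x_i'(v)&=(1-\varphi)W_i(v)x_i(v)+\varphi(1-\varepsilon)W_j(v)\big(x_j(v)+a\big).\end{aligned}\tag{3}$$

Simultaneously update $j$ in the same way, with $i,j$ interchanged and $-a$ in place of $a$. Each participant thus imports some of the opponent's entries, translated by the hint.

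**One layer.** Given the pair $(i,j)$ and a hint $a\in[-B,B]$, a layer proceeds as follows.

1. Set the *importance* $s=F'(a)$. Let $k$ be the lowest-numbered pool covering the pair, and let $X$ be its reading. If no pool covers it, set $k=J$ and $X=a$.
2. Let $\bar X$ be $X$ clipped to $[-B,B]$. Output $b$, where
$$c=(1-\eta)a+\eta\bar X,\qquad b=c+\kappa_k\big(1-2F(c)\big).\tag{4}$$
3. After observing $Y$, put $g=F(c)-Y$. If $k<J$ and $g(X-\bar X)\ge0$, rate in pool $k$ with $\gamma=g$. Otherwise set $\gamma=0$.
4. Exchange using the hint $a$.
   - *Sparse:* in each pool $k'\le\min\{k,J-1\}$, take $\varphi=1/2$ with probability $2\kappa_{k'}s/A$, and $\varphi=0$ otherwise.
   - *Dense:* if $k\ge1$, exchange in pool $k-1$ only, with $\varphi=\kappa_{k-1}s/A$.

**The full system.** The first layer receives the hint $0$. Each later layer receives the preceding layer's output, and the last output is $\hat z_t$. All outputs are computed before the score is revealed. Since $1-2F(c)=-\tanh(c/2)$, we have $|b|\le|c|\le B$, so every hint is valid.

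In the sparse variant, a ledger retains at most its $z$ heaviest entries, where $z=O(\log(BNT))$ is specified in Appendix C.2. Both variants are local.

## 3 REGRET THEORY

### 3.1 NEAR-OPTIMAL REGRET OF AELO

**Theorem 1 (Near-optimal regret with local updates).** *For every stream and every admissible $\theta$, the following hold.*

*(i) Sparse AElo satisfies*
$$\mathbb E\,\mathrm{Reg}(\theta)\le6\cdot10^5\,BNL^3J^2.$$
*It uses $O(B\log^3(BNT))$ stored numbers per participant and arithmetic operations per comparison.*

*(ii) Dense AElo is deterministic and satisfies*
$$\mathrm{Reg}(\theta)\le6\cdot10^4\,BNL^2J.$$
*It uses $O(BN\log^2T)$ stored numbers per participant and operations per comparison.*

Write $\Gamma$ for the regret bound of the variant in use.

Part (ii) holds for each stream, so pairings and scores may react to the forecasts in any way. By conditioning, part (i) applies to any random stream independent of AElo's coins. Its matchmaker may therefore use all past results, including Elo, CElo or BT ratings computed from them. We assume this independence whenever the sparse variant is run on a random stream.

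### 3.2 STATISTICAL CONSEQUENCES

Consider the stationary model of Anonymous (2026), with matchmaking distribution $q$, population loss $\mathcal L_q$ and minimiser $z_q^*$. If $B$ bounds the gaps of $z_q^*$ on the support of $q$, taking $\theta=z_q^*$ gives

$$\frac1T\sum_{t=1}^T\mathbb E\,\ell_t(\hat z_t)\le\mathcal L_q(z_q^*)+\frac\Gamma T.$$

This holds under misspecification, however uneven or poorly connected $q$ is.

AElo's forecasts need not be differences of a single rating vector. To publish a leaderboard, run classical Elo with the forecast in place of the score:

$$R_0=0,\qquad R_t=R_{t-1}+\big(F(\hat z_t)-F(m_t^\top R_{t-1})\big)m_t.\tag{5}$$

This update is also local.

**Corollary 1 (Scalar ratings).** *Suppose that a fixed $\theta$ is almost surely admissible, and that $Y_t$ has conditional mean $F(m_t^\top\theta)$ given the past and the current pair. Then*

$$\mathbb E\sum_t\Big[4\big(F(m_t^\top R_{t-1})-F(m_t^\top\theta)\big)^2+\|R_t-R_{t-1}\|^2\Big]\le\|\theta\|^2+6B\Gamma.$$

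For bounded strengths, the total squared error and total squared movement are thus polylogarithmic per participant.

**Corollary 2 (Unknown horizon and tracking).**

*(i) Without knowledge of $T$, a local system attains the bounds of Theorem 1 at every horizon, up to constant factors and with $\log(BNT)$ in place of $\log T$.*

*(ii) Suppose $T$ is known and each comparison carries its index as a timestamp. At $O(\log T)$ times the cost, an otherwise local system has expected regret $O(\Gamma\log T)$ on every time window, against every vector admissible on that window.*

The system in (ii) needs no choice between estimation and tracking. It competes with the best fit to the whole history and with the best fit to each recent period.

### 3.3 LOCAL LEARNING FROM HINTS

Gradient descent with gain $K$ has regret of order $\|\theta\|^2/K+KT$. The second term requires a small gain, which makes the first term large. The next theorem removes the first term. It concerns one layer and makes no reference to log-loss.

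**Theorem 2 (Local learning from hints).** *Run one layer with arbitrary hints $a_t\in\mathbb R$, importances $s_t\in[0,1/4]$ and signals $\gamma_t\in[-1,1]$. Let $k_t$ and $X_t$ be as in step 1, and require $\gamma_t=0$ when $k_t=J$. In the sparse variant, suppose the pairs, hints and importances are fixed in advance; the signals may depend on the coins. For every $\theta\in\mathbb R^N$, with $u_t=m_t^\top\theta$,*

$$\mathbb E\sum_t\big[\eta\gamma_t(X_t-u_t)-\kappa_{k_t}\gamma_t^2\big]\le\eta^2\sum_ts_t(a_t-u_t)^2,\tag{6}$$

$$\mathbb E\sum_t\kappa_{k_t}s_t\le17JANL.\tag{7}$$

*In the dense variant, both inequalities hold without expectations.*

*Proof idea.* Every initial entry is exactly correct, since $\theta_i-\theta_i=0$. The weighted squared error of a pool therefore starts at zero. Exchanges add error in proportion to $(a_t-u_t)^2$. Their rate is proportional to the pool's gain, so the gain cancels, giving (6).

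For (7), an exchange between dissimilar ledgers increases their entropy. Total entropy is at most $N\log N$, so only a limited amount of play can pass through a pool uncovered. In particular, few comparisons reach the pools with large gains. The random scales let similar ledgers keep a common anchor even after almost all entries are discarded.

### 3.4 CONTRACTION ACROSS LAYERS

By the curvature of log-loss, moving a hint an $\eta$-fraction of the way towards $u_t$ gains $\eta^2s_t(a_t-u_t)^2$ beyond what convexity alone gives. This pays for the right side of (6). The shrinkage in (4) pays for $\kappa_{k_t}\gamma_t^2$. Each layer therefore satisfies

$$\mathbb E\,\mathrm{Reg}_{\rm output}(\theta)\le(1-\eta)\,\mathbb E\,\mathrm{Reg}_{\rm hint}(\theta)+51JANL.\tag{8}$$

The hints need not be close to the comparator, which is why the argument tolerates intransitive and adversarial outcomes. Iterating (8) gives Theorem 1.

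## 4 LOWER BOUNDS

In this section, $N$ is divisible by four and $T=nN/2$ for an integer $n\ge64$. The constants $c,C>0$ are universal. The first bound is the standard argument of Shtarkov (1987).

**Proposition 1 (All forecasters).** *For every forecaster, local or not, some stream and some $\theta$ admissible with $B=1$ give $\mathbb E\,\mathrm{Reg}(\theta)\ge(N/4)\log n-CN$.*

For fixed $B$, Theorem 1 is therefore optimal up to polylogarithmic factors. Tuning Elo's gains cannot achieve this.

**Proposition 2 (All common gain schedules).** *Let $\lambda_0,\lambda_1,\ldots\ge0$ be any sequence, possibly depending on $N$ and $T$. Run Elo from zero, with gain $\lambda_\nu$ for a participant who has played $\nu$ comparisons. There are a fixed schedule and $\theta\in\{0,1\}^N$ such that, under independent BT outcomes,*

$$\tfrac12\mathbb E\,\mathrm{Reg}(\theta)\ge\mathbb E\sum_t\big(F(m_t^\top R_{t-1})-F(m_t^\top\theta)\big)^2\ge c\sqrt{NT}.$$

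This covers fixed-gain Elo and CElo with any shared parameters. The error measure is that of Corollary 1, so the separation also holds between the published scalar ratings.

## 5 CONCLUSION AND FUTURE WORK

A system that touches only two small records per comparison can match the best BT fit on every stream, up to polylogarithmic loss per participant when rating gaps are bounded. The square-root regret of Elo and CElo is thus avoidable without giving up locality.

The results are theoretical, and the constants are too large to recommend the stated parameters in practice. Two mathematical questions remain. Can polylogarithmic records suffice when the matchmaker reacts to the system's own forecasts? Can the guarantee for scalar ratings be extended to misspecified outcomes?

## A FORMAL SPECIFICATION OF THE RANDOMNESS

Fix one layer and its pairs, hints and importances. In the sparse variant, regard all scales and all uniform variables used for exchange decisions as drawn in advance. Say that comparison $t$ *reaches* pool $k$ if $k_t\ge k$.

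Within a pool, let $\varphi_t$ be the exchange fraction at comparison $t$, with $\varphi_t=0$ if there is no exchange. For the analysis only, define probability vectors $P_i$ on the anchors. Initially $P_i=\hat e_i$, and an exchange sets

$$P_i'=(1-\varphi)P_i+\varphi(1-\varepsilon)P_j+\varphi\varepsilon\hat e_i,\tag{9}$$

and symmetrically for $j$. Call a comparison *far* in this pool if, just before it,

$$\sum_v\min\{P_i(v),P_j(v)\}<\tfrac12,\qquad\text{equivalently}\qquad\|P_i-P_j\|_1>1.$$

Weights never depend on values or signals. Induction on $k$ therefore gives two facts for the sparse variant.

**I1.** The set of comparisons reaching pool $k$ is determined by the coins of pools $0,\dots,k-1$.

**I2.** Given those coins, the fractions $\varphi_t$ in pool $k$ are mutually independent and independent of that pool's scales. For a comparison reaching the pool, $\mathbb E\varphi_t=\kappa_ks_t/A$. The vectors $P_i$ before comparison $t$ are functions of $\varphi_1,\dots,\varphi_{t-1}$.

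We analyse the sparse variant without the ledger cap until the end of Appendix C.2. In particular, Theorem 2 and (8) refer to uncapped layers.

## B THE LOGISTIC LOSS

Fix $y\in[0,1]$ and let $\ell(z)=\log(1+e^z)-yz$. Write $\mathrm{kl}$ for the Bernoulli KL divergence and

$$\Delta(z,d)=\ell(z+d)-\ell(z)-\ell'(z)d=\mathrm{kl}\big(F(z),F(z+d)\big).$$

**Lemma 1 (Curvature and shrinkage).**

*(a) We have $\Delta(z,d)\ge F'(z)d^2/(2+|d|)$. If $|d|\le1$, then $\Delta(z,d)\le F'(z)d^2$.*

*(b) For $a,u\in[-B,B]$,*
$$\ell\big((1-\eta)a+\eta u\big)\le(1-\eta)\ell(a)+\eta\ell(u)-\eta^2F'(a)(a-u)^2.$$

*(c) Let $p=F(c)$, $g=p-y$ and $G=y(1-p)^2+(1-y)p^2$. Then $g^2\le G$ and $|g|\le G+F'(c)$. For $\kappa\in[0,1]$,*
$$\ell\big(c+\kappa(1-2p)\big)\le\ell(c)-\kappa G+2\kappa F'(c).$$

*(d) We have $\mathrm{kl}(F(z+d),F(z))\le(1+|d|)\,\mathrm{kl}(F(z),F(z+d))$.*

*Proof.* (a) Since $|F''|\le F'$,

$$e^{-|d|}F'(z)\le F'(z+d)\le e^{|d|}F'(z).\tag{10}$$

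Integrating twice, with $r=|d|$, gives

$$e^{-r}+r-1\le\Delta(z,d)/F'(z)\le e^r-r-1.$$

The right side is at most $r^2$ for $r\le1$. The left side is at least $r^2/(2+r)$, because $(2+r)e^{-r}+r-2$ vanishes at zero and has derivative $1-(1+r)e^{-r}\ge0$.

(b) Put $d=u-a$. Then $\eta|d|\le1/4$ and $2+|d|\le4B=1/(2\eta)$. By (a),

$$\ell(a+\eta d)-(1-\eta)\ell(a)-\eta\ell(u)=\Delta(a,\eta d)-\eta\Delta(a,d)\le(\eta^2-2\eta^2)F'(a)d^2.$$

(c) Write $g=(1-y)p-y(1-p)$. Jensen's inequality gives $g^2\le G$, and

$$|g|\le(1-y)p+y(1-p)=G+p(1-p).$$

Expansion gives $(1-2p)g=F'(c)-G$. The upper bound in (a) now yields

$$\ell\big(c+\kappa(1-2p)\big)\le\ell(c)+\kappa\big(F'(c)-G\big)+\kappa^2F'(c),$$

and $\kappa^2\le\kappa$.

(d) Let $f(r)=\Delta(z,r\,\mathrm{sign}\,d)$ for $r\ge0$. Then $f(0)=f'(0)=0$, $f'\ge0$ and $f'''\le f''$. The function $(2+r)f-rf'$ and its derivative vanish at zero. Its second derivative is $2f'+r(f''-f''')\ge0$, so $rf'\le(2+r)f$. At $r=|d|$, the sum of the two divergences is $rf'(r)$. Subtracting $f(r)$ proves the claim. □

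## C STATEMENTS AND PROOFS

### C.1 LOCAL LEARNING FROM HINTS

Fix $\theta$. In pool $k$, define

$$e_i(v)=x_i(v)-\theta_i+\theta_v,\qquad\Phi_k=\sum_{i,v}W_i(v)e_i(v)^2,\qquad|W_i|=\sum_vW_i(v).$$

Then $\Phi_k\ge0$, and initially $\Phi_k=0$.

**Lemma 2 (Changes in potential).** *Let $u=\theta_i-\theta_j$. A rating operation changes $\Phi_k$ by an amount $\Delta^{\rm rate}$ satisfying*

$$\eta\gamma(X-u)-\kappa_k\gamma^2\le-\frac{\eta^2}{\kappa_k}\Delta^{\rm rate}.$$

*An exchange, including rounding, increases $\Phi_k$ by at most*

$$\frac\varphi\varepsilon\big(|W_i|+|W_j|\big)(a-u)^2.$$

*Proof.* Put $K=\kappa_k/(2\eta)$. The anchor's strength cancels in $e_i(v)-e_j(v)=x_i(v)-x_j(v)-u$. Hence (1) and (2) give

$$\Delta^{\rm rate}=-2K\gamma(X-u)+K^2\gamma^2\sum_{v:h(v)>0}\frac{h(v)^2}{H^2}\Big(\frac1{W_i(v)}+\frac1{W_j(v)}\Big).$$

The sum is at most $2/H\le4$. Multiplying by $\eta^2/\kappa_k=\eta/(2K)$ proves the first claim.

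In (3), the new error $e_i'(v)$ is a weighted mean of $e_i(v)$, of $e_j(v)+a-u$, and, when $v=i$, of zero. By Jensen's inequality,

$$W_i'(v)e_i'(v)^2\le(1-\varphi)W_i(v)e_i(v)^2+\varphi(1-\varepsilon)W_j(v)\big(e_j(v)+a-u\big)^2.$$

Apply $(1-\varepsilon)(e+d)^2\le e^2+d^2/\varepsilon$, add the corresponding inequality for $j$, and sum over $v$. This gives the second claim. Rounding weights down cannot increase the potential. □

**Lemma 3 (Few exchanges are far).** *In every pool, on every sample path,*

$$\sum_t\varphi_t\mathbf 1\{t\text{ is far}\}\le4NL+\frac18\sum_t\varphi_t.$$

*Proof.* Let $\mathsf H$ denote Shannon entropy, and put $M=(1-\varphi)P_i+\varphi P_j$. Pinsker's inequality gives

$$\begin{aligned}\mathsf H(M)-(1-\varphi)\mathsf H(P_i)-\varphi\mathsf H(P_j)&=(1-\varphi)D_{\rm KL}(P_i\|M)+\varphi D_{\rm KL}(P_j\|M)\\&\ge\tfrac12\varphi(1-\varphi)\|P_i-P_j\|_1^2.\end{aligned}$$

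By (9), $P_i'=(1-\varepsilon)M+\varepsilon(1-\varphi)P_i+\varepsilon\varphi\hat e_i$. Apply concavity of entropy to this decomposition and to the one for $j$:

$$\mathsf H(P_i')+\mathsf H(P_j')\ge(1-\varepsilon\varphi)\big(\mathsf H(P_i)+\mathsf H(P_j)\big)+(1-\varepsilon)\varphi(1-\varphi)\|P_i-P_j\|_1^2.$$

Each entropy is at most $L$, and $2\varepsilon L=1/32$. Total entropy therefore increases by at least $(\varphi/4)\mathbf 1\{\text{far}\}-\varphi/32$. It starts at zero and never exceeds $NL$. Summing proves the lemma. □

**Lemma 4 (Sparse ledgers).** *Consider one sparse pool. Condition on the coins of earlier pools and on this pool's exchange fractions. At any fixed time:*

*(a) $w_vP_i(v)-\tfrac12\le W_i(v)\le w_vP_i(v)$;*

*(b) $\mathbb E|W_i|\le10L$;*

*(c) a comparison that is not far is covered with probability at least $7/8$;*

*(d) for $z\ge15360L$, a given ledger has at least $z$ entries with probability at most $2^{-z}$.*

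*Proof.* By I2, the vectors $P_i$ are now fixed, while the scales retain their independent original distributions. Also $9/U\le\lfloor10/U\rfloor\le10/U$ for $U\in(0,1)$.

(a) Without rounding, $W_i(v)$ and $w_vP_i(v)$ obey the same recursion. Their difference $w_vP_i(v)-W_i(v)$ is therefore nonnegative, and is initially less than $\tau$. If all such differences are at most $1/2$, then after an exchange with $\varphi=1/2$ they are at most $(1-\varepsilon/2)/2+\tau=1/2$.

(b) We have $\mathbb Ew_v\le\int_0^{4N}\min\{1,10/r\}\,dr\le10L$. Now use (a) and $\sum_vP_i(v)=1$.

(c) Put $q_v=\min\{P_i(v),P_j(v)\}$, so that $\sum_vq_v\ge1/2$. The anchors with $q_v\ge1/(4N)$ carry total $q$-mass at least $1/4$. For each of them,

$$\mathbb P(w_vq_v\ge1)\ge\min\{1,9q_v\}.$$

By independence, the probability that none of these events occurs is at most $e^{-9/4}<1/8$. If one occurs, (a) gives $h(v)\ge1/2$, so the pair is covered.

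(d) A stored entry requires $w_vP_i(v)\ge\tau$. These events are independent over $v$, and their probabilities sum to at most $10/\tau=2560L$. A sum of independent indicators with mean at most $\mu$ is at least $z\ge6\mu$ with probability at most $(e\mu/z)^z\le2^{-z}$, by Chernoff's bound. □

*Proof of Theorem 2.* Each $\Phi_k$ starts at zero and ends nonnegative. Its net decrease through rating is therefore at most its net increase through exchanges. By Lemma 2, on every sample path,

$$\sum_t\big[\eta\gamma_t(X_t-u_t)-\kappa_{k_t}\gamma_t^2\big]\le\eta^2\sum_t(a_t-u_t)^2\sum_{k=0}^{J-1}\frac{\varphi_{t,k}\big(|W_{i_t}|+|W_{j_t}|\big)}{\varepsilon\kappa_k}.\tag{11}$$

Here $\varphi_{t,k}$ and the pre-exchange weights belong to pool $k$.

In the dense variant, $W_i=P_i$ and at most one pool exchanges. The inner sum is at most $2s_t/(\varepsilon A)=s_t$. In the sparse variant, I2 and Lemma 4(b) bound the expectation of each of its $J$ terms by $20Ls_t/(\varepsilon A)=s_t/J$. This proves (6).

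For (7), first take the dense variant. Every exchange in pool $k-1$ comes from a comparison with $k_t=k$. That comparison is uncovered in pool $k-1$, and hence far there. Lemma 3 gives $\sum_t\varphi_{t,k-1}\le8NL$. Since $\kappa_k=2\kappa_{k-1}$,

$$\kappa_k\sum_{t:k_t=k}s_t\le16ANL\qquad(1\le k\le J).$$

Comparisons with $k_t=0$ contribute at most $\kappa_0T/4\le1/4$. Summing gives (7).

For the sparse variant, let $S_k=\sum_{t:k_t\ge k}s_t$. Fix $k<J$ and condition on the coins of pools $0,\dots,k-1$. By I1, this fixes the comparisons reaching pool $k$. By I2, $\varphi_t$ is independent of whether $t$ is far. Taking conditional expectations in Lemma 3 gives

$$\sum_{t:k_t\ge k}s_t\,\mathbb P(t\text{ is far})\le\frac{4ANL}{\kappa_k}+\frac{S_k}8.$$

By Lemma 4(c), comparisons that are neither far nor covered contribute at most another $S_k/8$ in expectation. Thus

$$\mathbb ES_{k+1}\le\tfrac14\mathbb ES_k+4ANL/\kappa_k.$$

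The numbers $y_k=\kappa_k\mathbb ES_k$ satisfy $y_0\le1/4$ and $y_{k+1}\le y_k/2+8ANL$. Hence $y_k\le16ANL$ for every $k$, and

$$\mathbb E\sum_t\kappa_{k_t}s_t\le\sum_{k=0}^Jy_k\le17JANL.\qquad\square$$

### C.2 FROM ONE LAYER TO THE FULL SYSTEM

**Lemma 5 (One comparison).** *For a layer as defined in Section 2 and any $u\in[-B,B]$,*

$$\ell(b)-\ell(u)\le(1-\eta)\big(\ell(a)-\ell(u)\big)-\eta^2s(a-u)^2+\big[\eta\gamma(X-u)-\kappa_k\gamma^2\big]+3\kappa_ks.$$

*Proof.* Put $u_\eta=(1-\eta)a+\eta u$. By Lemma 1(b), it suffices to bound $\ell(b)-\ell(u_\eta)$ by the last two terms. Convexity and Lemma 1(c) give

$$\ell(b)-\ell(u_\eta)\le\eta g(\bar X-u)-\kappa_kG+2\kappa_kF'(c).\tag{12}$$

Suppose $k<J$. We claim that $g(\bar X-u)\le\gamma(X-u)$. If $g(X-\bar X)\ge0$, then $\gamma=g$ and the claim is immediate. Otherwise $\gamma=0$, and either $\bar X=B$ with $g<0$, or $\bar X=-B$ with $g>0$. In both cases $g(\bar X-u)\le0$.

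Moreover, $G\ge\gamma^2$. Since $|c-a|\le1/4$, (10) gives $2F'(c)\le2e^{1/4}s\le3s$. Substitution in (12) proves this case.

If $k=J$, then $c=\bar X=a$, $\kappa_k=1$ and $\gamma=0$. The right side of (12) is at most $|g|/4-G+2s$, which is at most $3s$ by Lemma 1(c). □

*Proof of Theorem 1.* Fix the stream and a layer, and condition on the coins of all earlier layers. This fixes the hints and importances, since no layer receives feedback from a later one. Sum Lemma 5 with $u=m_t^\top\theta$. By (6), the bracketed terms are cancelled in expectation by the negative quadratic terms. By (7), the final terms contribute at most $51JANL$. This proves (8).

The zero hint has regret at most $T\log2$, and $(1-\eta)^D\le1/T$. Iterating (8) gives

$$\mathbb E\,\mathrm{Reg}(\theta)\le1+\frac{51JANL}\eta=1+408BJANL.\tag{13}$$

In the dense variant there is no randomness, and each participant has $DJ$ ledgers of at most $N$ entries. Substituting $A=128L$ proves (ii).

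For the sparse variant, set the cap to

$$z=\Big\lceil\max\big\{15360L,\ \log_2\big(2BT\cdot NDJ(T+1)\big)\big\}\Big\rceil.$$

By Lemma 4(d) and a union bound, some uncapped ledger reaches size $z$ with probability at most $1/(2BT)$. Outside that event, the capped and uncapped systems agree when given the same coins. Both forecast in $[-B,B]$ and the loss is 1-Lipschitz, so the cap adds at most $1$ to expected regret. Substituting $A=1280JL^2$ in (13) gives the bound in (i).

A participant stores at most $DJz=O(B\log^3(BNT))$ entries. With ledgers sorted by anchor, every operation takes time linear in their length. □

**Word length.** The sparse records do not rely on infinite precision. Scales are integers and weights are multiples of $\tau$, all at most $4N$. Each comparison increases the largest absolute value in a pool by at most $9B$. An anchor is joined to its holder by a path of played pairs, so $|e_i(v)|\le9BT+BN$.

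Since $|W_i|\le4N$, rounding the two participants' values towards zero to a grid of mesh $\delta\le1$ increases a pool's potential by $O(\delta BN(N+T))$ per comparison. As $1/\kappa_k\le2T$, a mesh of $(BNT)^{-O(1)}$ adds at most $1$ to (13). Stored numbers therefore need only $O(\log(BNT))$ bits.

### C.3 STATISTICAL CONSEQUENCES

*Proof of Corollary 1.* Put $r=m_t^\top R_{t-1}$ and $u=m_t^\top\theta$, and write $p=F(r)$, $p^*=F(u)$ and $\hat p=F(\hat z_t)$. Direct expansion gives

$$(p-\hat p)(r-u)=\mathrm{kl}(\hat p,p)+\mathrm{kl}(p,p^*)-\mathrm{kl}(\hat p,p^*).$$

By (5) and Pinsker's inequality,

$$\begin{aligned}\|R_t-\theta\|^2-\|R_{t-1}-\theta\|^2&=-2(p-\hat p)(r-u)+2(p-\hat p)^2\\&\le-2(p-\hat p)^2-4(p-p^*)^2+2\,\mathrm{kl}(\hat p,p^*).\end{aligned}$$

Here $2(p-\hat p)^2=\|R_t-R_{t-1}\|^2$. Lemma 1(d) gives $\mathrm{kl}(\hat p,p^*)\le3B\,\mathrm{kl}(p^*,\hat p)$. The conditional-mean assumption gives

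$$\mathbb E\sum_t\mathrm{kl}(p_t^*,\hat p_t)=\mathbb E\,\mathrm{Reg}(\theta)\le\Gamma.$$

Summing over $t$ proves the result. □

*Proof of Corollary 2.* (i) Let $M=\lceil BN\rceil$. For $r\ge1$, take an independent copy of AElo with horizon $T_r=NM^{2^r}$, initialised by each participant on first use. Send a comparison to the least $r$ for which one of its participants has played fewer than $M^{2^r}$ comparisons.

This rule is local and depends only on the schedule. Charging each comparison to such a participant shows that copy $r$ receives at most $T_r$ comparisons. By time $T$, a copy $r>1$ has been used only if $M^{2^{r-1}}\le T$. The numbers $\log T_r$ of the used copies thus grow geometrically up to $O(\log(BNT))$. Sum their regret and resource bounds.

(ii) We combine dyadic restarts (Daniely et al., 2015) with fixed share (Herbster & Warmuth, 1998). For each $r=0,\dots,J$, run a copy restarted on consecutive blocks of length $2^r$. A participant performs the restart on first seeing a timestamp in a new block.

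Each participant keeps a probability vector $\pi$ over the copies, initially uniform, and uses it when listed first. The forecast probability is the $\pi$-average of the copies' probabilities. If copy $r$ incurs loss $\ell^{(r)}$, update

$$\pi_r'=\Big(1-\frac1T\Big)\frac{\pi_re^{-\ell^{(r)}}}{\sum_{r'}\pi_{r'}e^{-\ell^{(r')}}}+\frac1{T(J+1)}.$$

The function $p^Y(1-p)^{1-Y}$ is concave in $p$, so the mixture's loss $\ell$ satisfies $\pi_r'\ge(1-1/T)\pi_re^{\ell-\ell^{(r)}}$. Always $\pi_r\ge1/(T(J+1))$, and $(1-1/T)^T\ge1/4$. On any block, each participant's excess loss over copy $r$ is therefore at most $\log(4T(J+1))$.

Every window is a disjoint union of at most $2(J+1)$ dyadic blocks. Its expected regret is at most

$$2(J+1)\big[\Gamma+N\log(4T(J+1))\big]=O(\Gamma\log T).\qquad\square$$

### C.4 LOWER BOUNDS

*Proof of Proposition 1.* Let $N/2$ disjoint pairs each play $n$ comparisons with binary scores. Averaging over its coins, the forecaster assigns a probability $Q(y)$ to each score sequence $y$. By Jensen's inequality, its expected loss is at least $-\log Q(y)$.

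Let $P_\theta$ be the BT likelihood. Since $\sum_yQ(y)=1$, some $y$ forces regret at least $\log\sum_y\max_\theta P_\theta(y)$, where the maximum is over admissible vectors. The sum factorises over pairs. Each factor is at least

$$\sum_{k:\ F(-1)\le k/n\le F(1)}\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge c\sqrt n,$$

by Stirling's formula. Taking logarithms proves the claim. □

*Proof of Proposition 2.* Expected regret is the expected sum of the conditional KL divergences, so the first inequality is Pinsker's.

For the second, use $n$ rounds of perfect matchings. Every participant then has gain $\lambda_k$ in round $k$. Put $h=n^{-1/2}$ and $m=\lfloor\sqrt n/8\rfloor$. Since $N\sqrt n=\sqrt{2NT}$, it suffices to obtain error $cN\sqrt n$.

*Case 1: at least $m$ rounds have $\lambda_k\le h$.* Divide the population into groups of four with strengths $(1,1,0,0)$. In $m$ such rounds, play $(1,3)$ and $(2,4)$ within each group. In all other rounds, play $(1,2)$ and $(3,4)$.

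Let $Z$ be the sum of the first two ratings minus the sum of the last two. It changes only in the $m$ selected rounds, by at most $4h$ each time. Hence $|Z|\le1/2$ throughout. In each selected round, the two forecast logits sum to $Z$, so one is at most $1/4$. Both true logits equal $1$. The total squared error is at least

$$\frac N4\,m\,\big(F(1)-F(1/4)\big)^2\ge cN\sqrt n.$$

*Case 2: fewer than $m$ rounds have $\lambda_k\le h$.* Take $\theta=0$ and keep the pairs fixed. Let $x$ be a pair's rating difference and put $\omega=\tanh(x/2)$. With gain $\lambda$, the next difference is

$$x'=x+\lambda(\xi-\omega),$$

where $\xi$ is an independent uniform sign. Let $V(x)=\tanh^2(x/2)$ and $v_k=\mathbb EV(x_k)$. The expected squared forecast error in round $k$ is $v_k/4$.

We have $V'=\omega(1-\omega^2)$ and $V''\ge1/2-2V$. Between $x$ and $x'$, $V$ is at most $2\omega^2+2\lambda^2$. Conditionally on $x$, the increment has mean $-\lambda\omega$ and second moment in $[\lambda^2,2\lambda^2]$. Taylor's theorem gives

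$$\mathbb E[V(x')\mid x]\ge(1-\lambda-4\lambda^2)\omega^2+\lambda^2/4-4\lambda^4.$$

For $\lambda_k\le1/8$, it follows that

$$v_{k+1}\ge\big(1-\tfrac32\lambda_k\big)v_k+\tfrac3{16}\lambda_k^2.$$

For $\lambda_k>1/8$, one of the two possible values of $x'$ has magnitude above $1/8$. Then $v_{k+1}\ge\frac12\tanh^2(1/16)\ge1/600$.

Set $\beta=h/600$ and $f_k=(\beta-v_k)^+$. These bounds give

$$f_{k+1}\le\begin{cases}(1-h)f_k,&\lambda_k>h,\\ f_k+\tfrac32h\beta,&\lambda_k\le h.\end{cases}$$

Fewer than $m$ rounds fall in the second case. For $k\ge2\sqrt n$,

$$f_k\le\beta\big(e^{-h(k-m)}+\tfrac32mh\big)\le\beta\big(e^{-15/8}+\tfrac3{16}\big)\le\beta/2.$$

Thus $v_k\ge\beta/2$ in at least $n/2$ rounds. Summing over the $N/2$ pairs gives total expected squared error at least $cN\sqrt n$. □
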